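# Exactly optimal routing of multiple vehicles with no communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of vehicles must visit targets generated in a planar region by a Poisson process, so as to minimize the mean waiting time. Arsie and Frazzoli showed that, in the limit of light load, vehicles that do not communicate can reach a critical point of this objective. We show that they can reach the global optimum of the centralized problem, exactly, at every load. One deterministic policy achieves this for all arrival rates, spatial densities and team sizes, and is told none of them. The vehicles have no labels and do not sense one another, but they use a clock and remember what they have observed. Over a period in which $a$ targets are expected, the total waiting time exceeds the informed centralized optimum by $O(\sqrt{a\log a})$. A centralized controller that must learn the density loses $\Omega(\sqrt a)$ in the worst case. We also give a static feedback law, with no clock, that is globally optimal in light load.

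## 1 Introduction

In dynamic vehicle routing, service requests appear at random times and places, and mobile agents must reach them quickly. Bertsimas and van Ryzin [1, 2] analyzed the problem in the limits of light and heavy load. In light load it is optimal to station the agents at a global minimizer of the multi-median function, which their policy computes centrally from the known demand distribution. Pavone, Frazzoli and Bullo [3] gave adaptive, distributed policies, based on local communication, with constant-factor guarantees in heavy load. See [4] for a survey.

Arsie and Frazzoli [5] asked what can be done with no communication. Their agents observe only their own position, the targets they have serviced, and the outstanding targets. The main theorem of [5] states that the system time converges to a saddle point or a local minimum of the multi-median function, with high probability as the arrival rate tends to zero. This work was continued with Savla in [6]. To our knowledge, no policy without communication has been shown to be globally optimal for several agents and unknown demand, even in light load, or to be optimal at a fixed positive load.

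In this paper we remove both the restriction to critical points and the restriction to light load.

- **Every load (Theorem 12).** One anonymous policy, with the observations of [5], attains the optimal centralized system time for every arrival rate, density and number of agents. Convergence is almost sure, and the cumulative loss is $O(\sqrt{a\log a})$ when $a$ requests are expected.
- **Static feedback (Theorem 14).** The preceding policy has a clock and remembers past observations, whereas the policies of [5] are static feedback laws. Within the exact class of laws defined in [5], we attain the global optimum up to $O(\lambda)$ as the arrival rate $\lambda$ tends to zero. Here the agents have labels and know their number, and the density is Hölder continuous.
- **Rate of convergence (Theorem 15).** A centralized controller that does not know the density loses $\Omega(\sqrt a)$ in the worst case. It is suggested in [5] that communication affects only the rate of convergence. Up to a factor $\sqrt{\log a}$, it does not improve the worst-case rate either.

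The policies are new, and the results do not concern the two particular policies of [5]. We take the workspace to be bounded and known, and we make no claim of computational efficiency.

Several ingredients have precedents. Acquiring ranks and the team size through interaction with the environment is standard in multiplayer bandits [7, 8]. Simulating a common controller from shared observations is the common-information approach [9]. The loss from planning with an estimated model is commonly bounded through a Lipschitz value function [10, 11], and a scheduling problem is treated by estimation and planning in [12]. Our lower bound is in the spirit of those for quantizer design [13].

The main difficulty here is to prove the Lipschitz property uniformly in the horizon. Moving a target slightly delays an agent, and an agent that travels at full speed has no evident way to make up the delay. We show that it can do so at a geometric rate, without ever falling further behind.

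Section 2 states the problem and Section 3 describes the policies. Section 4 proves optimality at every load. Section 5 treats the static policy, Section 6 proves the lower bound, and Section 7 concludes.

## 2 Problem Formulation

The workspace $\Omega\subset\mathbb R^2$ is compact and convex, with non-empty interior. There are $m$ agents, at positions $p_i(t)\in\Omega$, moving at speed at most one. By rescaling space and time we assume $\operatorname{diam}\Omega=1$.

Requests $(t_j,X_j)$ form a Poisson process with rate $\lambda>0$ and spatial density $\varphi$. Write $\mu=\lambda\varphi(x)\,dx$, and let $N(t)$ count the requests generated up to time $t$. A request is fulfilled when an agent reaches its target $X_j$, and $T_j$ is its waiting time. If several agents arrive together, one of them is credited arbitrarily.

Let $\mathcal B_i(t)$ be the set of targets credited to agent $i$, let $\mathcal D(t)$ be the set of outstanding targets, and put $n(t)=\operatorname{card}\mathcal D(t)$. The initial positions are arbitrary, and $\mathcal D(0)=\emptyset$. The total waiting time and the system time of a policy $\pi$ are

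$$J(t)=\int_0^t n(r)\,dr,\qquad \overline T_\pi=\limsup_{t\to\infty}\frac{\mathrm E J(t)}{\lambda t}.$$

When $\mathrm E\,n(t)$ converges, this is the system time of [5], by Little's formula.

A *centralized* policy is any motion adapted to the past requests and an independent random seed. It may depend on $\lambda$, $\varphi$ and $m$. Let $\overline T_{\rm opt}$ be the infimum of $\overline T_\pi$ over all such policies.

In a *no-communication* policy, the motion of agent $i$ depends only on the history of $(p_i,\mathcal B_i,\mathcal D)$. The policy is *anonymous* if all agents use the same rule. It is *static* if it has the form considered in [5],

$$\dot p_i=\pi_i(p_i,\mathcal B_i,\mathcal D).\tag{1}$$

The multi-median function and its minimum are

$$H(p)=\int_\Omega\min_i|p_i-x|\,\varphi(x)\,dx,\qquad H^*=\min_{p\in\Omega^m}H(p).$$

Besides standard probability, we use three published facts. Note that $\Omega$ is contained in a unit square.

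**(F1)** [14] There is an absolute constant $\beta\ge1$ such that any $z$ points of $\Omega$ can be visited, between prescribed endpoints in $\Omega$, by a path of length at most $\beta(1+\sqrt z)$.

**(F2)** [15, eq. (12)] The empirical measure of $z\ge1$ independent samples from any distribution on the unit square is at expected Wasserstein distance $W_1$ at most $10\sqrt{(1+\log z)/z}$ from that distribution.

**(F3)** [16, Prop. 7.33] Let $X$ be metrizable and $Y$ compact metrizable, and let $f$ be lower semicontinuous on a closed subset of $X\times Y$. Then the minimum of $f$ over each non-empty section is lower semicontinuous in $x$, and is attained by a Borel function of $x$.

## 3 Control policy description

### 3.1 A planning problem

A *model* is a finite measure $\nu$ on $\Omega$, of mass $|\nu|$, regarded as the intensity of a Poisson stream of requests. Models may have atoms.

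A *state* $s$ consists of the agents' positions and a list of $n(s)$ outstanding targets, with repetitions allowed. We write $s+x$ for $s$ with a target added at $x$. A *plan* $\gamma$ is an $m$-tuple of 1-Lipschitz paths in $\Omega$ starting at the current positions. Let $s^\gamma(r)$ be the state reached by following $\gamma$ for time $r$ if no request appears.

Let $V_\nu(h,s)$ be the least expected value of $J(h)$ over centralized policies, starting from $s$ under the model $\nu$.

**Proposition 1.** *The function $V_\nu(h,s)$ is lower semicontinuous in $(\nu,h,s)$, and does not decrease when $h$ grows or a target is added. It satisfies*

$$V_\nu(h,s)=\min_\gamma\int_0^h e^{-|\nu|r}\Big[n(s^\gamma(r))+\int V_\nu(h-r,s^\gamma(r)+x)\,\nu(dx)\Big]dr,\tag{2}$$

*and a minimizing plan can be chosen as a Borel function of $(\nu,h,s)$.*

*Proof.* Monotonicity is immediate. Let $V^k$ be the optimal cost accrued before the $k$-th request, with $V^0=0$. It is monotone in the same way.

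Suppose $V^k$ is lower semicontinuous, with the weak topology on models. Plans form a compact metrizable space under locally uniform convergence. A target missed by $\gamma$ up to time $r$ is still missed after small changes of the plan and the target. By monotonicity and Fatou's lemma, the integral in (2), with $V^k$ in place of $V$, is therefore lower semicontinuous in $(\nu,h,s,\gamma)$. By (F3), its minimum is lower semicontinuous and has a Borel minimizer. Conditioning on the first request identifies this minimum with $V^{k+1}$.

Finally,
$$0\le V-V^k\le h\,\mathrm E\big[(n(s)+N(h))\mathbf 1_{\{N(h)\ge k\}}\big],$$
which tends to zero uniformly for bounded $h$, $n(s)$ and $|\nu|$. So $V$ is lower semicontinuous and satisfies (2), and (F3) applies once more. ∎

Fix one such selection. The *$\nu$-optimal policy with deadline $h$* follows the selected plan, and recomputes it for the remaining horizon whenever a request appears. This rule can be run on any stream of requests.

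### 3.2 An anonymous policy for every load

The policy $\pi_{\rm rc}$ has two stages.

**Roll call.** Initially no agent has a rank. Round $j=1,2,\dots$ begins as soon as the previous round, if any, is over and $\mathcal D\ne\emptyset$. It lasts one time unit.

1. Every unranked agent goes straight to the oldest target outstanding at the start of the round, and stops there. Ranked agents stand still, as do all agents between rounds.
2. The agent credited with this target takes rank $j$.
3. If this target is still outstanding at the end of the round, the roll call ends.

Exactly one agent is ranked in each of the first $m$ rounds, so the roll call ends with round $m+1$, at a time $\tau\ge2$. All agents observe this and thereby learn $m$. They also know all positions, since the agent of rank $j$ stands at the target of round $j$.

**Planning.** For $k\ge0$, *epoch* $k$ is the interval $[2^k,2^{k+1})$, and its model is
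$$\nu_k=2^{-k}\sum_{t_j\le 2^k}\delta_{X_j}.$$
During the part of epoch $k$ after $\tau$, each agent simulates the $\nu_k$-optimal policy with deadline $2^{k+1}$ for the whole team. It executes the component given by its rank.

Almost surely every request is visible in $\mathcal D$ when it appears. All agents therefore perform the same deterministic computation, and their simulations agree with the actual motion. The policy depends only on $\Omega$.

### 3.3 A static policy

Here agents know their index $i$ and the number $m$. The idea is to reserve for each agent a thin, evenly spread set of targets, from which it learns all of $\varphi$.

Fix a point $o\in\Omega$ and a continuous surjection $\Gamma:[0,1]\to\Omega^m$. For $l\ge1$, let $A_l$ be the set of $x=(x^1,x^2)$ such that the fractional part of $lx^1$ is less than $1/l!$. The *class* $c(x)$ is the largest $l$ with $x\in A_l$. On the null set where there is no largest one, put $c(x)=1$. Agent $i$ *owns* the classes $l\equiv i \pmod m$, and its *level* is
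$$\kappa_i=\lfloor\log_2\log_2(\operatorname{card}\mathcal B_i+4)\rfloor.$$

Let $l_i$ be the smallest class above $\kappa_i$ owned by $i$. Let $\widehat H_i(p)$ be the average of $\min_j|p_j-x|$ over the points $x\in\mathcal B_i$ of class $l_i$, and set
$$\theta_i=\min\{\theta:\widehat H_i(\Gamma(\theta))\le\min\widehat H_i+1/\log l_i\}.$$
The *reference point* of agent $i$ is the $i$-th component of $\Gamma(\theta_i)$. If $\mathcal B_i$ has no point of class $l_i$, it is the agent's current position.

The policy $\pi_{\rm st}$ is as follows, with all motion at unit speed.

1. If $\mathcal D=\emptyset$, go to the reference point. Otherwise let $y$ be the outstanding target of highest class, breaking ties lexicographically.
2. If $c(y)<\kappa_i$, move toward $y$.
3. If $c(y)\ge\kappa_i$ and $i$ owns $c(y)$, move toward $y$ when $p_i$ lies on the segment $[o,y]$, and toward $o$ otherwise.
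4. In the remaining case, stand still.

This policy has the form (1), and uses neither $\lambda$ nor $\varphi$.

## 4 Performance analysis at arbitrary load

### 4.1 Overview

Fix $\Lambda\ge\lambda$. In this section all constants depend only on $\Lambda$ and $m$, and $C$ may change from line to line. In Sections 4.1–4.4, models have mass at most $\Lambda+1$. We omit the subscript $\nu$ when it is clear.

The argument has four steps.

1. An optimal team returns quickly to states with few outstanding targets.
2. A delayed team can catch up with an optimal one. Hence the cost of an additional target is Lipschitz in its location.
3. Planning with an inaccurate model therefore costs an amount linear in the error.
4. The backlog is small at every fixed time, so changing models between epochs is cheap.

All four steps rest on one identity. Put $\Delta_xV(h,s)=V(h,s+x)-V(h,s)$, which lies in $[0,h]$, and let $S_t$ be the state at time $t$.

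**Lemma 2.** *Run the $\nu$-optimal policy with deadline $h$ on a Poisson stream of intensity $\nu'$. For $0\le r\le r'\le h$,*

$$\begin{aligned}\int_r^{r'}n(t)\,dt={}&V_\nu(h-r,S_r)-V_\nu(h-r',S_{r'})+M_{r'}-M_r\\&+\int_r^{r'}\!\!\int\Delta_xV_\nu(h-t,S_t)\,(\nu'-\nu)(dx)\,dt.\end{aligned}\tag{3}$$

*Here $M$ is a martingale with predictable quadratic variation $\iint(\Delta_xV_\nu)^2\,d\nu'\,dt$.*

*Proof.* Every tail of a minimizer $\gamma$ in (2) is a minimizer for the state then reached, since otherwise it could be replaced by a better tail. By (2), the function $t\mapsto V(h-t,s^\gamma(t))$ is thus absolutely continuous, with derivative $-n-\int\Delta_xV\,d\nu$. At a request located at $x$, the process $V(h-t,S_t)$ jumps by $\Delta_xV$. Let $M$ be the sum of these jumps minus its compensator. ∎

The identity holds pathwise, so $r$ and $r'$ may be stopping times. With $\nu'=\nu$, it shows that the $\nu$-optimal policy attains $V_\nu$.

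### 4.2 Return to small backlogs

Let $v_\nu(h)=\min_sV_\nu(h,s)$. By Proposition 1, the minimum is attained at a state with no targets.

**Proposition 3.** *For all $h,r\ge0$ and all states $s$,*

$$v(h)\le V(h,s)\le v(h)+C(1+n(s)^{3/2}),\tag{4}$$

$$v(r)\le v(h+r)-v(h)\le C|\nu|r.\tag{5}$$

*Proof.* Let $q$ be a configuration attaining $v(h)$. A *clearing* is a sequence of tours. A tour with a batch of $z$ targets lasts $\beta(1+\sqrt z)$. During it, agent 1 visits the batch, using (F1), and all agents end at $q$. The first batch is the current demand. Each later batch consists of the requests generated during the preceding tour. The clearing ends after a tour during which no request appears.

A tour has expected cost at most $C(1+z^{3/2})$. The size $Z$ of the next batch is Poisson with mean at most $C(1+\sqrt z)$. Thus $\mathrm EZ^{3/2}\le z^{3/2}/2$ for $z$ above a constant $z_0$, while $\Pr[Z=0]\ge1/C$ for $z\le z_0$. For a large constant $A$, the function $f(z)=z^{3/2}+A\mathbf 1_{\{z>0\}}$ therefore satisfies
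$$\mathrm Ef(Z)\le f(z)-z^{3/2}/2\qquad(z\ge1).$$
Summing over tours, a clearing from $s$ has expected cost at most $C(1+n(s)^{3/2})$. Following it by the optimal policy from $q$ proves (4).

The first inequality of (5) follows by splitting the horizon in two. For the second, start at $q$. During $[0,r]$, begin a clearing whenever a request appears and no clearing is in progress. The expected number of clearings is at most $|\nu|r$. After time $r$ and the last clearing, use the optimal policy from $q$. ∎

We say that $n(\cdot)$ has *drift constant* $K\ge1$ on $[0,h]$ if, for all stopping times $\rho\le\sigma\le h$,

$$\mathrm E\Big[\int_\rho^\sigma n\,dt\,\Big|\,\mathcal F_\rho\Big]\le K\big(1+n(\rho)^{3/2}+\mathrm E[\sigma-\rho\mid\mathcal F_\rho]\big).\tag{6}$$

Here $\mathcal F_t$ is the history up to time $t$. By (4) and (5), there is an integer constant $K_0$ such that

$$V(h-\rho,S_\rho)-V(h-\sigma,S_\sigma)\le K_0\big(1+n(\rho)^{3/2}+\sigma-\rho\big).\tag{7}$$

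By (3), the $\nu$-optimal policy driven by $\nu$ has drift constant $K_0$.

**Lemma 4.** *Assume (6). Let $\sigma$ be the first time from $\rho$ on at which $n\le4K$, capped at $h$. Then $\mathrm E[\sigma-\rho\mid\mathcal F_\rho]\le28K\sqrt{n(\rho)}$.*

*Proof.* Suppose $z=n(\rho)>4K$. Let $w$ be the conditional expected time until $n\le z/2$ or the deadline is reached. By (6), $zw/2\le K(2z^{3/2}+w)$, so $w\le8K\sqrt z$. Repeat the argument and sum the geometric series. ∎

### 4.3 Recovering from a delay

The next lemma lets one agent approach another that moves at the same top speed. Their distance must stay below its initial value throughout, because a new request may interrupt the maneuver at any moment.

**Lemma 5.** *Let $\gamma:[0,\infty)\to\Omega$ be 1-Lipschitz, let $y_0\in\Omega$, and put $d=|y_0-\gamma(0)|$. There is a 1-Lipschitz path $y$ in $\Omega$, starting at $y_0$, with $|y(t)-\gamma(t)|\le d$ for all $t$ and $|y(t)-\gamma(t)|\le d/2$ for $t\ge5$.*

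*Proof.* We may assume $d>0$. Solve
$$\dot e=\tfrac12(|e|\dot\gamma-e),\qquad e(0)=\gamma(0)-y_0.$$
The right side is Lipschitz in $e$ and vanishes at $e=0$, so the solution exists and never vanishes. With $w=e/|e|$,
$$\frac{d}{dt}\log|e|=\tfrac12(\dot\gamma\cdot w-1)\le0,\qquad \dot w=\tfrac12\big(\dot\gamma-(\dot\gamma\cdot w)w\big).$$
In particular $|e|\le d\le1$ and $|\dot w|\le1/2$. Since $\operatorname{diam}\Omega=1$, integration by parts gives
$$\int_0^t\dot\gamma\cdot w=(\gamma(t)-\gamma(0))\cdot w(t)-\int_0^t(\gamma-\gamma(0))\cdot\dot w\le1+t/2.$$
Hence $|e(t)|\le d\,\exp(1/2-t/4)$, which is less than $d/2$ for $t\ge5$.

The path $\gamma-e$ has velocity $(1-|e|/2)\dot\gamma+e/2$, of norm at most one. Let $y$ be its Euclidean projection onto $\Omega$. The projection is 1-Lipschitz and fixes $\gamma$. ∎

**Proposition 6.** *Let $0\le\delta\le2$. Suppose that a team starting from $s$ must follow a prescribed motion during $[0,\delta]$, which returns it to its initial positions. Under the model $\nu$, it can continue so that its expected cost on $[0,h]$ is at most*
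$$V(h,s)+C\delta(1+n(s)).$$

*Proof.* Simulate a *leader* team, with positions $P(t)$, that runs the $\nu$-optimal policy from $s$ on the same requests. The actual team *copies with delay $d$* when it is at $P(t-d)$ at time $t$. It starts copying at time $\delta$, with delay $\delta$.

Put $L=4K_0$ and $\ell=7(L+1)$. Let $\rho_1$ be the first time at which the leader has at most $L$ outstanding targets. Let $\rho_{k+1}$ be the first such time from $\rho_k+\ell$ on. Cap all these times at $h$. Lemma 4 gives

$$\mathrm E\rho_1\le C\sqrt{n(s)},\qquad\mathrm E[\rho_{k+1}-\rho_k\mid\mathcal F_{\rho_k}]\le C.\tag{8}$$

At time $\rho_k<h$, the leader's current plan services at most $L$ targets. Divide $[\rho_k,\rho_k+\ell)$ into $L+1$ intervals of length 7, and let $[b,b+7)$ be the first one containing no planned service. If a request appears in $(\rho_k,b+2]$, the actual team simply keeps copying.

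Otherwise, let $d\le2$ be the current delay. At time $b+2$, the actual team has visited every target serviced by the leader, and each agent is within distance $d$ of its counterpart. Each agent now follows the path of Lemma 5. It does so until the time $b'$, defined as the earlier of $b+7$ and the next request. The leader services nothing during $[b+2,b')$.

Set $d'=d/2$ if $b'=b+7$, and $d'=d$ otherwise. At time $b'$, each agent is within $d'$ of its counterpart. The team moves to $P(b')$ in time $d'$ and resumes copying with delay $d'$. This transition is complete by time $\rho_{k+1}+2$, before the next maneuver can begin.

The delay never increases. Let $d_k$ be its value at $\rho_k$, with $d_k=0$ if $\rho_k=h$. If no request appears in $(\rho_k,\rho_k+\ell]$, then $d_{k+1}\le d_k/2$. Hence
$$\mathrm Ed_k\le\delta\big(1-\tfrac12e^{-(\Lambda+1)\ell}\big)^{k-1}.$$

Compared with the leader, a target present initially or generated by time $\rho_1$ waits at most $\delta$ longer. A target generated in $(\rho_k,\rho_{k+1}]$ waits at most $d_k$ longer. The expected additional cost is therefore at most
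$$\delta\big(n(s)+|\nu|\mathrm E\rho_1\big)+|\nu|\sum_{k\ge1}\mathrm E\big[d_k(\rho_{k+1}-\rho_k)\big].$$
Since $d_k$ is $\mathcal F_{\rho_k}$-measurable, (8) completes the proof. ∎

**Proposition 7.** *There is a constant $K_1\ge1$ such that, for all $h,s,x,y$,*

$$0\le\Delta_xV(h,s)\le K_1(1+n(s)),$$
$$|\Delta_xV(h,s)-\Delta_yV(h,s)|\le K_1(1+n(s))\,|x-y|.$$

*Proof.* For the first bound, send one agent to $x$ and back, and apply Proposition 6 with $\delta=2$. The target $x$ waits at most one time unit.

For the second, consider the optimal policy from $s+y$. Let $\sigma$ be the time at which it services $y$, capped at $h$. The same motion is a policy for the state $s$, with expected cost $V(h,s+y)-\mathrm E\sigma$. Hence
$$\mathrm E\sigma\le\Delta_yV(h,s)\le C(1+n(s)).$$
It follows that $\mathrm E\,n(S_\sigma)\le n(s)+1+|\nu|\mathrm E\sigma\le C(1+n(s))$. Also, by (3),
$$V(h,s+y)=\mathrm E\Big[\int_0^\sigma n\,dt+V(h-\sigma,S_\sigma)\Big].$$

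Starting from $s+x$, imitate this policy until $\sigma$, pretending that the extra target is at $y$. The cost up to $\sigma$ is no larger. If $\sigma<h$, the agent at $y$ then goes to $x$ and back while the others wait. Continue as in Proposition 6, from $S_\sigma$, with $\delta=2|x-y|$. This gives
$$V(h,s+x)\le V(h,s+y)+|x-y|+C|x-y|\,\mathrm E[1+n(S_\sigma)].$$
Exchanging $x$ and $y$ finishes the proof. ∎

### 4.4 Planning with an inaccurate model

Define
$$\|\nu'-\nu\|_*=\sup\Big\{\int f\,d(\nu'-\nu):|f|\le1,\ \operatorname{Lip}f\le1\Big\},$$
and put $\varepsilon_0=1/(2K_1)$ and $K=2K_0+1$.

**Proposition 8.** *Suppose $\varepsilon=\|\nu'-\nu\|_*\le\varepsilon_0$. Then:*

1. *The last term of (3) has absolute value at most $K_1\varepsilon\int_r^{r'}(1+n)\,dt$.*
2. *The $\nu$-optimal policy driven by $\nu'$ has drift constant $K$.*
3. *$|v_{\nu'}(h)-v_\nu(h)|\le C\varepsilon h$.*

*Proof.* The first claim follows from Proposition 7. For the second, insert the first claim and (7) into (3), take conditional expectations, and use $K_1\varepsilon\le1/2$ to absorb the integral of $n$ into the left side.

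For the third, start the $\nu$-optimal policy at a state attaining $v_\nu(h)$, and let $G$ be its expected cost under $\nu'$. By (3),
$$G\le v_\nu(h)+K_1\varepsilon(h+G).$$
So $G\le2v_\nu(h)+h\le Ch$, by (5). Substituting back, $v_{\nu'}(h)\le G\le v_\nu(h)+C\varepsilon h$. The reverse inequality is symmetric. ∎

Let $\varepsilon_k=\|\nu_k-\mu\|_*$, and call epoch $k$ *good* if $\varepsilon_k\le\varepsilon_0$. In a good epoch $|\nu_k|\le\Lambda+1$, so the preceding results apply to $\nu_k$.

**Lemma 9.** *With $a_k=\lambda2^k$,*
$$\mathrm E[2^k\varepsilon_k]\le C\sqrt{a_k\log(2+a_k)},\qquad\Pr[\varepsilon_k>\varepsilon_0]\le Ce^{-2^k/C}.$$

*Proof.* Let $Z=N(2^k)$, and let $\varphi_Z$ be the empirical distribution of these $Z$ targets. Then
$$2^k\varepsilon_k\le|Z-a_k|+Z\,W_1(\varphi_Z,\varphi),$$
the last term being zero if $Z=0$. The first bound follows from (F2) and the concavity of $z\mapsto\sqrt{z\log(2+z)}$.

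For the second, approximate the test functions uniformly, to accuracy $\varepsilon_0/(4\Lambda+4)$, by a finite family of them that includes the constant 1. The size of this family is bounded by a constant. Apply Bernstein's inequality to each Poisson sum $\sum_{t_j\le2^k}f(X_j)$. Its terms are bounded by one, and its variance is at most $\Lambda2^k$. ∎

### 4.5 The backlog at a fixed time

We first record the cost of the roll call. Its rounds occupy $m+1$ time units, and the demand is empty between rounds. Thus:

- $\lambda\tau$ is stochastically at most $(m+1)\Lambda$ plus a sum of $m+1$ standard exponential variables.
- $N(\tau)$ is stochastically at most $m+1$ plus a Poisson variable of mean $(m+1)\Lambda$.
- $J(\tau)\le(m+1)N(\tau)$.

In particular,

$$\mathrm E\big[\lambda\tau+N(\tau)^{3/2}+J(\tau)\big]\le C.\tag{9}$$

**Proposition 10.** *Under $\pi_{\rm rc}$, for every $t>0$,*
$$\mathrm E\,n(t)^2\le C(\lambda t)^{2/3},\qquad\text{and hence}\qquad\mathrm E\,n(t)^{3/2}\le C\sqrt{\lambda t}.$$
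*The same bounds hold for the $\mu$-optimal policy with deadline $t$, started with no targets.*

*Proof.* Put $a=\lambda t$. For bounded $a$, use $\mathrm EN(t)^2=a+a^2$. For large $a$, consider the intervals
$$I_1=[t-2a^{3/5}/\lambda,\ t-a^{3/5}/\lambda],\qquad I_2=[t-a^{1/3}/\lambda,\ t].$$
Both lie in $[t/2,t]$. Call an event *negligible* if its probability is at most $C\exp(-a^{1/30}/C)$. By Lemma 9, Poisson tail bounds and $t\ge a/\Lambda$, the following hold outside a negligible event:

- $\tau\le t/2$, and the at most two epochs meeting $[t/2,t]$ are good.
- $N(t)\le2a$.
- At most $3a^{3/5}$ requests appear between the start of $I_1$ and $t$.
- At most $2a^{1/3}$ requests appear in $I_2$.

Consider a time block of length $56K\sqrt z$ that lies in a good epoch after $\tau$ and begins with $n\le z$. These conditions are determined at the start of the block. By Proposition 8, Lemma 4 and Markov's inequality, the block contains a time with $n\le4K$ with conditional probability at least $1/2$.

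Take $z=2a$. The interval $I_1$ contains at least $a^{1/10}/C$ disjoint blocks that do not cross an epoch boundary. Outside a negligible event, $n\le4K$ at some time in $I_1$, and thus $n\le4K+3a^{3/5}$ throughout $I_2$.

Now take $z=4K+3a^{3/5}$. The interval $I_2$ contains at least $a^{1/30}/C$ such blocks. Outside a negligible event, $n\le4K$ at some time in $I_2$, and so $n(t)\le4K+2a^{1/3}$. On the exceptional events, use $n(t)\le N(t)$ and the Cauchy–Schwarz inequality.

For the $\mu$-optimal policy the proof is the same, without roll call or epochs. ∎

**Proposition 11.** *The limit $g=\lim_{h\to\infty}v_\mu(h)/h$ exists, $g\le C\lambda$, and*
$$gh-C(1+\sqrt{\lambda h})\le v_\mu(h)\le gh.$$

*Proof.* By (5), $v_\mu$ is superadditive and $v_\mu(h)\le C\lambda h$. So the limit exists and equals $\sup_hv_\mu(h)/h$.

Run the optimal policy for a horizon $h$ from a state attaining $v_\mu(h)$, and then for another horizon $h$. By (4) and Proposition 10,
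$$v_\mu(2h)\le2v_\mu(h)+C(1+\sqrt{\lambda h}).$$
Divide by $2h$, apply the result to $h,2h,4h,\dots$, and sum. ∎

### 4.6 Efficiency

**Theorem 12 (Exact optimality at every load).** *For every $m\ge1$, every $\lambda>0$, every density $\varphi$ and all initial positions, the deterministic anonymous no-communication policy $\pi_{\rm rc}$ satisfies*

$$\overline T_{\pi_{\rm rc}}=\overline T_{\rm opt},\qquad\lim_{k\to\infty}\frac1k\sum_{j=1}^kT_j=\overline T_{\rm opt}\quad\text{almost surely}.$$

*Moreover, for each $\Lambda$ there is $C=C(\Lambda,m)$ such that, whenever $\lambda\le\Lambda$ and $a=\lambda t\ge2$,*

$$\big|\mathrm EJ(t)-a\overline T_{\rm opt}\big|\le C\sqrt{a\log a}.\tag{10}$$

*Every centralized policy, even one that knows $\lambda$, $\varphi$ and $t$, has $\mathrm EJ(t)\ge a\overline T_{\rm opt}-C\sqrt a$.*

*Proof.* **The expected cost.** For $2^k<t$, put $r_k=\max(\tau,2^k)$ and $r_k'=\min(t,2^{k+1})$. Call epoch $k$ *active* if $r_k<r_k'$. We split $J(t)-gt$ into the contributions of the roll call and of the active epochs.

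The roll call contributes at most $C$ in expected absolute value, by (9) and $g\le C\lambda$. An epoch that is not good contributes at most $2^k(N(2^{k+1})+g)$ in absolute value. By Lemma 9 and the Cauchy–Schwarz inequality, the expected sum of these contributions is also at most $C$.

In a good epoch, (4) and Propositions 8 and 11 give, for $h\le2^k$,
$$|V_{\nu_k}(h,s)-gh|\le C\big(1+n(s)^{3/2}+\sqrt{a_k}+2^k\varepsilon_k\big).$$
Apply this to both value terms of (3), on $[r_k,r_k']$, with $\nu=\nu_k$ and $\nu'=\mu$. By Proposition 8 and (6), the absolute value of the last term of (3) has conditional expectation, given $\mathcal F_{r_k}$, at most $C\varepsilon_k(1+n(r_k)^{3/2}+2^k)$. Hence, in a good active epoch,
$$\int_{r_k}^{r_k'}n\,dr-g(r_k'-r_k)=M_{r_k'}-M_{r_k}+R_k.$$
Setting $R_k=0$ in the other epochs, we have
$$\mathrm E|R_k|\le C\,\mathrm E\Big[\mathbf 1_{\{k\text{ active}\}}\big(1+n(r_k)^{3/2}+n(r_k')^{3/2}\big)+\sqrt{a_k}+2^k\varepsilon_k\Big].$$

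An active epoch requires a request before time $2^{k+1}$, so its probability is at most $\min(1,2a_k)\le\sqrt{2a_k}$. We have $r_k=2^k$ except in the epoch containing $\tau$, where $n(r_k)\le N(\tau)$. The time $r_k'$ is deterministic. Lemma 9, Proposition 10 and (9) therefore yield
$$\sum_k\mathrm E|R_k|\le C+C\sum_{2^k<t}\sqrt{a_k\log(2+a_k)}\le C\sqrt{a\log a}.$$

Let $\mathcal M$ be the sum of the martingale increments over the good active epochs. It has mean zero, so
$$|\mathrm EJ(t)-gt|\le C\sqrt{a\log a}.$$
Every centralized policy has $\mathrm EJ(t)\ge v_\mu(t)\ge gt-C\sqrt a$, by Proposition 11. Thus $\overline T_{\rm opt}=g/\lambda=\overline T_{\pi_{\rm rc}}$, and all the claims about expectations follow.

**Almost sure convergence.** By Lemma 2 and Propositions 7 and 10,
$$\mathrm E\mathcal M^2\le C\lambda\int_0^t\mathrm E(1+n(r))^2\,dr\le Ca^{5/3}.$$
So $\mathrm E|J(t)-gt|\le Ca^{5/6}$. The Borel–Cantelli lemma along $a=j^{12}$, together with the monotonicity of $J$, gives $J(t)/t\to g$ almost surely.

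It remains to pass to individual waiting times. Let $2/\lambda\le t<t'$. The requests generated after $t$ accrue expected waiting time at least $v_\mu(t'-t)$ by time $t'$. Any earlier request still outstanding at $t'$ accrues a further $t'-t$. Hence the probability that such an earlier request exists is at most
$$\frac{\mathrm E[J(t')-J(t)]-v_\mu(t'-t)}{t'-t}\le\frac{C\sqrt{\lambda t'\log(\lambda t')}}{t'-t}.$$
For fixed $\xi>1$, these probabilities are summable along $t=\xi^j$, $t'=\xi^{j+1}$. Almost surely, for all large $t$,
$$J(t)\le\sum_{t_j\le t}T_j\le J(\xi^2t).$$
Divide by $N(t)\sim\lambda t$, and let $\xi$ decrease to 1 along a sequence. ∎

## 5 Performance analysis of the static policy in light load

In this section, $\varphi$ vanishes outside a convex set $\mathcal Q$ and is Hölder continuous on $\mathcal Q$, with some exponent $\alpha\in(0,1]$. The agents know neither $\mathcal Q$ nor the Hölder parameters.

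The minimizer of $H$ need not be unique, and the agents have different samples. The next proposition shows that they nevertheless select the same minimizer. Let $\theta^*=\min\{\theta:H(\Gamma(\theta))=H^*\}$.

**Proposition 13.** *Under $\pi_{\rm st}$, almost surely, $\kappa_i\to\infty$ and $\theta_i\to\theta^*$ for every $i$, as $t\to\infty$ through times with $\mathcal D(t)=\emptyset$.*

*Proof.* **Reserved targets go to their owner.** Suppose the class of a target $x$ is at least every agent's level for as long as $x$ is outstanding. During this time, an agent that does not own $c(x)$ moves only under rule 3, on behalf of other targets $y$. It therefore stays on the segment from $o$ to its position when $x$ appeared, or on the segments $[o,y]$. These countably many segments are independent of $x$, so almost surely none contains $x$. Only the owner can service $x$.

**Each class is representative.** Let $F$ be either the constant 1 or a function $x\mapsto\min_j|p_j-x|$ with $p\in\Omega^m$. Uniformly in $F$,

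$$l!\int_{\{c=l\}}F\varphi\,dx=\int F\varphi\,dx+O(l^{-\alpha}).\tag{11}$$

Indeed, $A_l$ occupies a fraction $1/l!$ of each square of the grid of mesh $1/l$. On squares inside $\mathcal Q$, the oscillation of $F\varphi$ is $O(l^{-\alpha})$. The squares meeting $\partial\mathcal Q$ have total area $O(1/l)$. Finally, the sets $A_{l'}\cap\Omega$ with $l'>l$ have total area $O(1/(l+1)!)$.

Let $N=N(t)$ and $L=\lfloor\log_2\log_2(N+4)\rfloor$. Apply Hoeffding's inequality on a net of $\Omega^m$ of mesh $N^{-1/2}$, followed by the Borel–Cantelli lemma. Almost surely, uniformly in $F$ and $l\le L+m$,

$$\frac1N\sum_{j\le N}F(X_j)\mathbf 1_{\{c(X_j)=l\}}=\int_{\{c=l\}}F\varphi\,dx+O(N^{-1/4}).\tag{12}$$

For these classes, $l!=N^{o(1)}$.

**The agents agree.** No level has exceeded $L$ up to time $t$. So if $\mathcal D(t)=\emptyset$, all targets generated so far with class in $[L,L+m]$ have been serviced by their owners. Each agent owns one of these classes. By (11) and (12), for large $N$ each agent has serviced at least $\sqrt{N+4}$ targets. Thus $\kappa_i\in\{L-1,L\}$ and $l_i\in[L,L+m]$.

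Consequently $\widehat H_i$ is computed from all targets of class $l_i$, and (11) and (12) give $\sup|\widehat H_i-H|=o(1/\log l_i)$. Eventually, $\theta^*$ satisfies the inequality defining $\theta_i$, and so
$$\theta_i\le\theta^*,\qquad H(\Gamma(\theta_i))\le H^*+2/\log l_i.$$
Every limit point of $\theta_i$ therefore minimizes $H\circ\Gamma$ and is at most $\theta^*$. It must equal $\theta^*$. ∎

**Theorem 14 (Global optimality by static feedback).** *There is an absolute constant $C$ such that, for every $m$, every density as above and every $\lambda\le1/8$,*
$$H^*\le\overline T_{\rm opt}\le\overline T_{\pi_{\rm st}}\le H^*+C\lambda.$$

*Proof.* A request generated at $x$ at time $r$ waits at least $\min_i|p_i(r)-x|$, which is at most one. So every policy satisfies

$$\mathrm EJ(t)\ge\lambda\int_0^{t-1}\mathrm EH(p(r))\,dr.\tag{13}$$

This gives the first inequality, which is the light-load bound of [2].

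Say that the system is *at rest* if $\mathcal D=\emptyset$ and all agents are at their reference points. An *event* is the generation or the service of a target. When $\mathcal D\ne\emptyset$, the owner of the target of highest class pursues it, so the next event occurs within two time units. When $\mathcal D=\emptyset$, the system comes to rest within one time unit unless a request appears.

Hence a period of activity that has so far seen $z$ requests has seen at most $2z$ events, and has lasted at most $4z$. It follows that the system is at rest whenever an M/D/1 queue with the same arrivals and service time 4 is empty.

The number $Z$ of requests in a busy period of this queue has the Borel distribution:
$$\mathrm EZ=\frac1{1-4\lambda},\qquad\operatorname{Var}Z=\frac{4\lambda}{(1-4\lambda)^3},\qquad\Pr[Z=1]=e^{-4\lambda}.$$
These requests wait at most $4Z^2$ in total, and $\mathrm E[Z^2\mathbf 1_{\{Z\ge2\}}]\le C\lambda$. Busy periods with $Z\ge2$ therefore contribute at most $C\lambda^2t$ to $\mathrm EJ(t)$.

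A request that is alone in its busy period finds the system at rest. If its class is below all levels, it waits exactly its distance to the nearest agent. Otherwise it waits at most two time units. Thus
$$\mathrm EJ(t)\le\lambda\int_0^t\mathrm E\Big[\mathbf 1_{\{\text{rest at }r\}}\Big(H(p(r))+2\int_{\{c\ge\min_i\kappa_i(r)\}}\varphi\Big)\Big]dr+C\lambda^2t.$$
By Proposition 13, the expression in parentheses tends to $H^*$ along rest times, almost surely. Since it is bounded, the result follows. ∎

## 6 A lower bound for centralized learning

The bound (10) is uniform over $\lambda\le\Lambda$ and over all densities. We now show that communication cannot improve it by more than a factor $O(\sqrt{\log a})$.

**Theorem 15.** *For all $m\ge1$, $\Lambda>0$ and $a\ge2$, there are a rate $\lambda\le\Lambda$ and two smooth positive densities $\varphi_\pm$ on $\Omega$ with the following property. Every centralized policy that is not told which density is in force has, for at least one of them,*
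$$\mathrm EJ(a/\lambda)-a\overline T_{\rm opt}\ge\frac{\sqrt a}{64m^2}.$$

*Proof.* Place points $z_0,\dots,z_m$ along a diameter of $\Omega$, with spacing $d=1/m$. Put $w=1/(2m)$ and $\eta=1/(4\sqrt a)$. Let $\psi_\pm$ give mass $w(1\pm\eta)$ to $z_0$, mass $w(1\mp\eta)$ to $z_1$, and mass $2w$ to each other point.

For any configuration $p$, two of the $m+1$ points have the same nearest agent. Their distances to it sum to at least $d$, so $H_{\psi_+}(p)+H_{\psi_-}(p)\ge2wd$. On the other hand, occupying all points except the lighter of $z_0$ and $z_1$ shows that $H^*_{\psi_\pm}\le w(1-\eta)d$.

Obtain $\varphi_\pm$ by replacing each atom $z_j$ with a smooth positive density on $\Omega$ whose mean distance from $z_j$ is at most $w\eta d/4$. Use the same replacements for both signs. The functions $G_\pm=H_{\varphi_\pm}-H^*_{\varphi_\pm}$ are non-negative and satisfy
$$G_++G_-\ge w\eta d.$$

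Let $t=a/\lambda$. The relative entropy between the two request processes on $[0,t]$ is at most
$$2aw\eta\log\frac{1+\eta}{1-\eta}\le3a\eta^2=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is less than $1/2$. So for every $r\le t$,
$$\mathrm E_+G_+(p(r))+\mathrm E_-G_-(p(r))\ge w\eta d/2.$$

By (13) and Theorem 14, for $\lambda\le1/8$ the two values of $\mathrm EJ(t)-a\overline T_{\rm opt}$ sum to at least
$$(a-\lambda)w\eta d/2-2\lambda-2Ca\lambda.$$
For sufficiently small $\lambda$, this exceeds $aw\eta d/4=\sqrt a/(32m^2)$. ∎

## 7 Conclusions

Agents that observe the outstanding demand and remember it lose nothing in the long run by not communicating. They attain the centralized optimum at every load, and their worst-case learning loss is within a factor $O(\sqrt{\log a})$ of the best possible. Only the first $m$ rounds of the roll call use one agent's service as a signal to the others. With static feedback, labeled agents still attain the global optimum in light load.

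Three questions remain open. We do not know whether a static law of the form (1) can be exactly optimal at a fixed positive load. We do not know whether the logarithm in (10) is necessary. Finally, our constants grow exponentially with a power of $\Lambda$, and the planning step solves a continuous dynamic program. It would be useful to have comparable guarantees with polynomial dependence on the load and with tractable planning.
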